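# CHOOSING SOURCES FROM UNLABELED FORWARD SAMPLES: WORST-CASE PILOT BUDGETS FOR FIXED-SCALE COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A training budget of $n$ examples can be divided among $K$ generators before any label is collected, by minimizing a coverage certificate for Nadaraya–Watson (NW) regression. When the generators are black boxes, this decision consumes unlabeled forward samples. We determine how many, in the worst case, for a known deployment law, a fixed scale, and a fixed noise level at which the certificate is convex. Let $v$ be the certificate's normalized bias allowance, $q$ the largest deployment mass of a neighborhood, and $N=\max\{1,v/q\}$. For any fixed accuracy and on every separable metric space, $O(n/\log(1+N/K))$ sequential samples suffice to find a near-optimal mixture, and $O(Kn/\log(1+N))$ suffice to find a near-optimal single source. Both orders are necessary for every constant approximation factor when neighborhoods tile the deployment law, $K$ exceeds a constant, and $\max\{q,1/(nq)\}\le v\le c$ for a small constant $c$. In that range, the second lower bound also applies to allocation with per-source sample sizes fixed in advance. If moreover $K\le\sqrt N$, finding a good mixture is cheaper than finding a good source by a factor of order $K$.

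## 1 INTRODUCTION

Several generators can reach the same deployment region while covering it very differently. Anonymous (2026) expresses this difference through the probability that a generated example falls near each deployment point. These mass fields give a finite-sample risk certificate, and minimizing it selects a source or a mixture of sources before training. The fields must be estimated by running the generators. We call these preliminary runs the *pilot*. Allocation saves simulation only if the pilot is cheap, because about $Kn$ runs would already supply a full training set from every source.

Existing results leave this cost open. Proposition 9 of Anonymous (2026) bounds the objective error by a constant times $n$ times the uniform error of the estimated fields, and gives no sample complexity. Work on unseen species predicts coverage at a budget logarithmically larger than the observed sample (Orlitsky et al., 2016; Valiant & Valiant, 2016). Raghunathan et al. (2017) extend such predictions to a given allocation over many populations. We ask: *How many forward samples are needed to choose the allocation?*

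Three difficulties arise. First, estimating every source separately multiplies the cost by $K$. Second, a pilot smaller than $n$ must extrapolate, and reusing its samples across decisions can bias the extrapolation. Third, the certificate tends to zero as training improves, so the error must be relative.

The answer depends on how $K$ compares with an effective number $N$ of deployment neighborhoods. Our lower bounds hold in the tiled regime defined in section 2, and our upper bounds need no geometric assumption. There are three contributions.

- **Allocation costs order $n/\log(1+N/K)$.** A sequential pilot attains any fixed relative accuracy at this cost. No pilot attains even a constant approximation factor at a smaller order (theorem 1). The whole pilot is smaller than the training set once $N/K$ is large enough.
- **Selection costs order $Kn/\log(1+N)$.** The same lower bound holds for allocation with sample sizes fixed in advance. Estimating every field on such a schedule and then optimizing therefore loses a factor of order $K$ when $K\le\sqrt N$, whatever estimator is used (theorem 2).
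- **The obstruction extends to all learners.** On well-separated task points, the lower bounds persist when minimax risk replaces the certificate (corollary 1).

## 2 PILOT SAMPLING UNDER A KNOWN DEPLOYMENT LAW

**Sources and certificate.** Let $\mathcal Z$ be a separable metric space with deployment law $Q$ and source laws $P_1,\dots,P_K$. Fix $h>0$ and write $\mathbb B(z)$ for the closed ball of radius $h$ about $z$. For $\alpha$ in the simplex $\Delta_K$, with vertices $e_i$, put
$$P_\alpha=\sum_i\alpha_iP_i,\qquad m_i(z)=P_i(\mathbb B(z)),\qquad m_\alpha(z)=P_\alpha(\mathbb B(z)).$$
Targets are $\beta$-Hölder with constant $\Lambda$, where $0<\beta\le1$. Labels are scaled so that $|f|\le1$. The noise is conditionally centered with variance at most $\sigma^2$. Define
$$r_n(m)=(1-m)^n+\sigma^2\,\mathbb E[1/U;\,U>0],\qquad U\sim\mathrm{Binomial}(n,m),$$
$$F(\alpha)=v+\int r_n(m_\alpha)\,dQ.$$

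With $v=\Lambda^2h^{2\beta}$, Theorem 1(a) of Anonymous (2026) states that $F(\alpha)$ bounds the squared $L^2(Q)$ risk of uniform-ball NW trained on $n$ fresh examples from $P_\alpha$. The estimator returns zero on empty balls. We allow any $v>0$. Throughout, $0<\sigma^2\le2/3$, which is that paper's condition for convexity.

**Effective number of neighborhoods.** Set
$$q=\sup_zQ(\mathbb B(z)),\qquad N=\max\{1,v/q\}.$$
Roughly, $N$ neighborhoods must be left empty before their loss is comparable with $v$.

**Pilots.** A pilot knows everything except the sources, and may integrate against and sample from $Q$. It makes at most $T$ requests. Each request names a source and returns an independent draw from it. Requests may be randomized and may depend on earlier draws. A pilot is *one-shot* if the number of requests to each source is fixed in advance.

An *allocation pilot* outputs $\hat\alpha\in\Delta_K$. It is *$\kappa$-accurate* if, for every choice of sources,
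$$F(\hat\alpha)\le\kappa\min_{\Delta_K}F$$
with probability at least $2/3$. A *selection pilot* is defined likewise, with both the output and the minimum restricted to vertices.

**The tiled regime.** The deployment law is *tiled* if there are $1/q$ points whose balls each have $Q$-mass $q$ and overlap only in $Q$-null sets. One example is the uniform law on $[0,1]^d$ under the sup norm, with $1/(2h)$ an integer. Given $\kappa>1$, the *tiled regime* means that $Q$ is tiled and
$$K\ge K_0,\qquad \max\{q,\,1/(nq)\}\le v\le v_0, \tag{1}$$
where $K_0$ and $v_0>0$ depend only on $(\kappa,\sigma)$ and are fixed in section B.4. The condition $v\ge1/(nq)$ says that the bias allowance is at least the usual variance scale.

## 3 THE FORWARD-SAMPLE COST OF ALLOCATION

**Theorem 1 (Pilot budget for allocation).**

(a) *[every deployment law]* For each $\epsilon\in(0,1]$ there is a $(1+\epsilon)$-accurate allocation pilot with
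$$T\le C_\sigma\,\epsilon^{-10}\,\frac{n}{\log(1+N/K)}.$$

(b) *[tiled regime]* For each $\kappa>1$, every $\kappa$-accurate allocation pilot has
$$T\ge c_{\kappa,\sigma}\,\frac{n}{\log(1+N/K)}.$$
This remains true when the sources are promised to have common support.

**Interpretation.** For $K\ll N$, the cost has order $n/\log(N/K)$, so additional sources are nearly free. For $K\ge N$, it has order $nK/N$. Neither the dimension nor a lower bound on the mass fields enters the constants.

The pilot builds the mixture in small increments. A bandit rule assigns each increment using sampled marginal coverage values. All weights shrink periodically, so early mistakes fade. Marginal values in sparsely sampled neighborhoods are extrapolated from a reserve sample whose points are discarded once counted. This preserves the reserve's Poisson law under adaptive decisions. Proofs are in sections B.2 and B.4.

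## 4 SELECTION, ONE-SHOT PILOTS, AND OTHER LEARNERS

One might expect a choice among $K$ vertices to be easier than optimization over the simplex. For forward samples, the ordering can be reversed.

**Theorem 2 (Pilot budget for selection and one-shot allocation).**

(a) *[every deployment law]* For each $\epsilon\in(0,1]$ there is a $(1+\epsilon)$-accurate selection pilot with
$$T\le C_\sigma\,\epsilon^{-4}\,\frac{Kn}{\log(1+N)}.$$

(b) *[tiled regime]* For each $\kappa>1$, every $\kappa$-accurate selection pilot, and every $\kappa$-accurate one-shot allocation pilot, has
$$T\ge c_{\kappa,\sigma}\,\frac{Kn}{\log(1+N)}.$$

**Interpretation.** Selection must predict how each source would perform with the entire budget. Allocation can retain a source while it is useful and move on when it saturates. When $K\le\sqrt N$, the two costs differ by a factor of order $K$. The one-shot lower bound is also attained in that range: request the budget of theorem 1(a) from every source, then simulate the sequential pilot.

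**A Euclidean example.** Let $Q$ be uniform on $[0,1]^d$ under the sup norm, with $d>2\beta$ and $v=\Lambda^2h^{2\beta}$. Take the smallest tiling scale with $nqv\ge1$. Then $h\asymp n^{-1/(2\beta+d)}$ and $N\asymp n^\zeta$, where $\zeta=(d-2\beta)/(d+2\beta)$. For $K=\lceil n^a\rceil$, fixed accuracy, and large $n$, the worst-case costs are:

| Number of sources | Allocation | Selection |
|---|---|---|
| $0<a<\zeta$ | $\Theta(n/\log n)$ | $\Theta(n^{1+a}/\log n)$ |
| $a\ge\zeta$ | $\Theta(n^{1+a-\zeta})$ | $\Theta(n^{1+a}/\log n)$ |

Let $R^*(\alpha)$ be the minimax squared $L^2(Q)$ risk over the Hölder class, from $n$ examples drawn from $P_\alpha$ under a fixed noise kernel.

**Corollary 1 (Learner-independent lower bounds).** *[separated points; condition (1)]* Let $\mathcal Z$ consist of $1/q$ points at mutual distances greater than $\max\{h,(2/\Lambda)^{1/\beta}\}$, with $Q$ uniform. Theorems 1(b) and 2(b) remain true when accuracy means
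$$R^*(\hat\alpha)\le\kappa\,(v+\min R^*),$$
where the minimum is over the simplex for allocation and over its vertices for selection.

## 5 RELATED WORK

**Coverage and data collection.** Pathak et al. (2022) connect reciprocal ball probabilities to regression under covariate shift. The certificate used here, its convexity, and its use for source allocation are due to Anonymous (2026). Haghtalab et al. (2022) obtain savings from sequential sampling for labeled multi-distribution learning. We count the unlabeled samples needed to choose a future training law.

**Extrapolating coverage.** Extrapolation by signed count statistics originates with Good & Toulmin (1956). Its logarithmic range was established by Orlitsky et al. (2016) and Valiant & Valiant (2016). Our lower bound uses the moment-matching method of Wu & Yang (2019).

The closest work is Raghunathan et al. (2017). They prove that the accuracy of prediction for a given allocation does not depend on the number of populations, and they study allocation experimentally. Theorem 1 shows that choosing an allocation does depend on that number: for $K\ll N$, the available extrapolation factor has order $\log(N/K)$.

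**Sequential source choice.** Bubeck et al. (2013) analyze discovery from sources whose relevant supports are disjoint. Berthet & Perchet (2017) combine Frank–Wolfe steps with bandit gradient information, and Rezaei et al. (2024) optimize quadratic scores over mixtures of generators. These works do not determine the pilot budget for a prescribed future sample size.

We borrow the use of bandits for greedy steps from Streeter & Golovin (2008), the bandit potential from Audibert & Bubeck (2010), and median elimination from Even-Dar et al. (2006). Our outer iteration is a variant of the method of Frank & Wolfe (1956).

## 6 SCOPE AND CONCLUSION

**Scope.** The bounds concern independent forward samples, a known deployment law, one scale, and a fixed noise level. They are worst-case over sources. Known or smooth forward maps, or control over generator inputs, may permit smaller pilots. We do not count the cost of integration against $Q$, and we have not optimized the powers of $1/\epsilon$.

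**Conclusion.** Coverage can guide allocation without estimating the individual mass fields. A sequential pilot needs order $n/\log(1+N/K)$ forward samples in total. In the tiled regime this is the limit of any improvement.

## A NOTATION AND THEOREM MAP

Unless stated otherwise, $c$, $C$, and the constants in $\asymp$ depend only on $\sigma$. The accuracy parameter $\eta>0$ is smaller than a suitable such constant.

A *Poisson sample with intensity* $\sum_iu_iP_i$ consists of an independent $\mathrm{Poisson}(u_i)$ number of draws from each source $i$. Its expected cost is $\sum_iu_i$.

We repeatedly use the symmetry $u\in\mathbb B(z)\iff z\in\mathbb B(u)$. We also use the following bound, obtained by shifting the summation index:
$$\mathbb E\frac1{(U+1)\cdots(U+j)}\le
\begin{cases}\min\{1,\,[(n'+1)\cdots(n'+j)\,m^j]^{-1}\},&U\sim\mathrm{Binomial}(n',m),\\ \min\{1,\,\mu^{-j}\},&U\sim\mathrm{Poisson}(\mu).\end{cases}\tag{2}$$

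Section B.1 proves four auxiliary lemmas. Sections B.2 and B.3 use them for the two upper bounds. Section B.4 derives all lower bounds from one construction.

## B PROOFS

### B.1 Four Auxiliary Lemmas

**Lemma 1 (Shape of the local risk).** The function $\rho(\lambda)=r_n(\lambda/n)$ has a convex $C^1$ extension from $[0,n]$ to $[0,\infty)$ for which $\psi=-\rho'$ is Lipschitz and
$$\rho\asymp(1+\lambda)^{-1},\qquad\psi\asymp(1+\lambda)^{-2},\qquad0\le-\psi'\le C(1+\lambda)^{-3}\ \text{ a.e.}$$
For $\varphi\in\{\rho,\psi\}$, the condition $|\lambda'-\lambda|\le W(1+\lambda')$ implies
$$(1-CW)\varphi(\lambda)\le\varphi(\lambda')\le(1+CW+CW^2)\varphi(\lambda).\tag{3}$$

*Proof.* Put $\ell_0=1$ and $\ell_k=\sigma^2/k$ for $k\ge1$. As in Proposition 8 of Anonymous (2026), differentiate the Bernstein expansion. On $[0,n]$, the functions $\rho$, $\psi$, and $-\psi'$ are the expectations of
$$\ell_U,\qquad\ell_U-\ell_{U+1},\qquad\tfrac{n-1}n(\ell_U-2\ell_{U+1}+\ell_{U+2}).$$
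Here $U$ is binomial with success probability $\lambda/n$ and with $n$, $n-1$, and $n-2$ trials, respectively. The third function is zero if $n=1$.

The first differences are $1-\sigma^2$ at $k=0$ and $\sigma^2/(k(k+1))$ afterwards. They are therefore $\asymp(k+1)^{-2}$. The second differences are $1-\frac32\sigma^2$ and $2\sigma^2/(k(k+1)(k+2))$, which lie in $[0,C(k+1)^{-3}]$. Equation (2) gives the upper bounds, and Jensen's inequality gives the lower bounds.

Beyond $n$, continue $1/\rho$ affinely with slope $\psi(n)/\rho(n)^2\asymp1$. All three estimates persist.

These estimates make $\log\varphi$ a $C$-Lipschitz function of $\log(1+\lambda)$, which proves (3) for $W\le1/2$. For larger $W$, the left inequality is trivial and the right follows from $1+\lambda\le(1+W)(1+\lambda')$. □

For $x\in\mathbb R_+^K$, we now write
$$|x|=\sum_ix_i,\qquad\lambda_x=n\sum_ix_im_i,\qquad F(x)=v+\int\rho(\lambda_x)\,dQ.$$
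This agrees with the certificate on $\Delta_K$ and is nonincreasing in each coordinate.

**Lemma 2 (Extrapolation with relative error).** Let $\varphi\in\{\rho,\psi\}$ and $t\ge1$. There is a real sequence $\hat\varphi(k)$, $k\ge0$, with $\sup|\hat\varphi|\le e^{Ct/\eta^2}$ such that, for all $\lambda\ge0$ and $U\sim\mathrm{Poisson}(\lambda/t)$,
$$|\mathbb E\hat\varphi(U)-\varphi(\lambda)|\le C\eta\,\varphi(\lambda),\qquad \mathbb E[\hat\varphi(U)^2+\hat\varphi(U+1)^2]\le\frac{e^{Ct/\eta^2}}{(1+\lambda)^2}.$$

*Proof.* We use classical approximation by entire functions of exponential type (see Achieser, 1956). Let $j=1$ for $\rho$ and $j=2$ for $\psi$. By lemma 1, the function $g(y)=(1+y^2)^j\varphi(y^2)$ is even, $C$-Lipschitz, and between $c$ and $C$.

Let $\mathsf k$ be the probability density proportional to $(\sin(y/4)/y)^4$. It is entire, and $|\mathsf k(y+iy')|\le Ce^{|y'|}(1+|y|)^{-4}$. Hence
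$$V(\zeta)=\int g(y)\,\eta^{-1}\mathsf k((\zeta-y)/\eta)\,dy$$
is even and entire. It satisfies $|V(\zeta)|\le Ce^{|\operatorname{Im}\zeta|/\eta}$, and $|V-g|\le C\eta$ on $\mathbb R$. Define
$$\phi(\lambda)=V(\sqrt\lambda)\left(\frac{1-\cos(\sqrt\lambda/\eta)/\cosh(1/\eta)}{1+\lambda}\right)^j.$$
The numerator vanishes at $\lambda=-1$, so $\phi$ is entire. On $[0,\infty)$ we have $|\phi-\varphi|\le C\eta\varphi$. For complex $\lambda$ with $|\lambda|\ge2$,
$$|\phi(\lambda)|\le C|\lambda|^{-1}e^{3|\operatorname{Im}\sqrt\lambda|/\eta}.$$

Define $\hat\varphi$ by $e^\mu\phi(t\mu)=\sum_k\hat\varphi(k)\mu^k/k!$. Then $\mathbb E\hat\varphi(U)=\phi(\lambda)$.

For $k\ge2$, take $\mu=ke^{i\vartheta}$ with $|\vartheta|\le\pi$, and put $w=\sqrt k\,|\sin(\vartheta/2)|$. Then
$$|e^\mu\phi(t\mu)|\le\frac Ck\,e^{k-2w^2+3\sqrt t\,w/\eta}\le\frac Ck\,e^{k+3t/\eta^2-k\vartheta^2/\pi^2}.$$
Cauchy's formula and $k!\le e\sqrt k\,(k/e)^k$ give
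$$|\hat\varphi(k)|\le Ce^{3t/\eta^2}/(k+1).$$
The circle $|\mu|=2$ gives the same bound for $k=0,1$. Finally, (2) gives $\mathbb E(U+1)^{-2}\le Ct^2(1+\lambda)^{-2}$. □

**Lemma 3 (Adaptive counts).** Let $k_0\sim\mathrm{Poisson}(\lambda_0/t)$. For $s\ge1$, let $k_s-k_{s-1}$ be conditionally Bernoulli with predictable mean $(\lambda_s-\lambda_{s-1})/t$. Suppose $L\ge0$ and $t\le\eta^2(1+tL)$. Then there is a random variable $W\ge\eta$ with $\mathbb EW^2\le C\eta^2$ such that
$$|tk_s-\lambda_{s'}|\le W(1+tk_s)\qquad\text{whenever }k_s\ge L\text{ and }s'\in\{s,s+1\}.$$

*Proof.* For $u=\pm\eta$ we have $e^u-1\le u+u^2$. Thus $\exp\{uk_s-(u+u^2)\lambda_s/t\}$ is a supermartingale with initial mean at most one.

Let $\xi$ be the positive part of the supremum of its logarithm over $s$ and both signs. The maximal inequality gives $\mathbb P(\xi>y)\le2e^{-y}$. By the definition of $\xi$,
$$|tk_s-\lambda_s|\le\eta\lambda_s+t\xi/\eta.$$
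Since $\lambda_s\le\lambda_{s'}\le\lambda_s+t$ and $\eta\le1/2$, this implies
$$|tk_s-\lambda_{s'}|\le2\eta\,tk_s+2t(1+\xi)/\eta.$$
When $k_s\ge L$, we have $t\le\eta^2(1+tk_s)$. Take $W=2\eta(2+\xi)$. □

**Lemma 4 (Bandit rule for signed rewards).** In each of finitely many rounds, a rule chooses $p_s\in\Delta_K$, draws $I_s\sim p_s$, and receives $R_s$ with $|R_s|\le H$. Given the past and $I_s=i$, suppose that $R_s$ has mean $\bar R_{s,i}\ge0$ and second moment at most $H\bar R_{s,i}$. A rule that knows $H>0$ can guarantee
$$G^*:=\max_i\mathbb E\sum_s\bar R_{s,i}\le(1+C\eta)\,\mathbb E\sum_sR_s+CKH/\eta.$$

*Proof.* Put $\zeta=\eta/(H\sqrt K)$. Maintain a vector $y\in\mathbb R^K$, initially zero, and set
$$\Phi(y)=\min_{u>\max_iy_i}\Big\{u+\zeta^{-2}\sum_i(u-y_i)^{-1}\Big\}.$$
Then $\Phi(0)=2KH/\eta$ and $\Phi(y)\ge\max_iy_i$. At the minimizer, the numbers $w_i=\zeta^{-2}(u-y_i)^{-2}$ sum to one.

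Play $p_i=(1-\eta)w_i+\eta/K$. If $I_s=i$, add $D=R_s/p_i$ to $y_i$. The final $y_i$ then has mean $\mathbb E\sum_s\bar R_{s,i}$.

Since $p_i\ge\sqrt{2\eta w_i/K}$, we have $|D|/(u-y_i)\le\sqrt{\eta/2}\le1/2$. Keeping $u$ fixed shows that $\Phi$ increases by at most $w_iD+2\zeta w_i^{3/2}D^2$. Because $p_i\ge w_i/2$, the conditional mean of this bound is at most
$$\sum_i\big(w_i+4\eta\sqrt{w_i/K}\big)\bar R_{s,i}\le\sum_i\big((1+2\eta)w_i+2\eta/K\big)\bar R_{s,i}.$$
Summing over rounds gives
$$G^*\le\frac{2KH}\eta+\frac{1+2\eta}{1-\eta}\,\mathbb E\sum_sR_s+2\eta G^*.$$
Rearranging proves the claim. □

### B.2 The Allocation Pilot

**Parameters.** A small constant $c_0$ is fixed in Step 1 below. There are two cases.

- *Extrapolation case:* if $c_0\eta^2\log(N/K)\ge1$, set
$$t=c_0\eta^2\log(N/K),\qquad L=\lceil\eta^{-2}\rceil,\qquad\chi=\eta/(t^4L^5).$$
- *Direct case:* otherwise, set $t=\eta^2\min\{1,N/K\}$ and $L=0$.

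In both cases,
$$t\le\eta^2(1+tL),\qquad t\ge c\eta^4\log(1+N/K).\tag{4}$$

**One phase.** Put $\gamma=\sqrt\eta$. A phase receives $x\in\mathbb R_+^K$ and $a>0$. Set
$$x_0=x,\qquad S=\lceil n\gamma a/t\rceil,\qquad\theta=n\gamma a/(tS)\le1.$$
Draw two independent Poisson samples with intensity $(n/t)\sum_ix_iP_i$. Call them the *probes* and the *reserve*.

Let $k_s(z)$ count the probes in $\mathbb B(z)$ after round $s$. Call $z$ *sparse* in round $s$ if $k_{s-1}(z)<L$. Round $s=1,\dots,S$ proceeds as follows.

1. Obtain $p_s$ from lemma 4 and set $x_s=x_{s-1}+(\gamma a/S)p_s$. Add a Poisson sample with intensity $\theta P_{p_s}$ to the reserve.
2. Draw $I_s\sim p_s$. With probability $\theta$, draw a new probe $X_s\sim P_{I_s}$. Otherwise end the round with $R_s=0$.
3. Choose a *query point* $Z_s$ from the subprobability law
$$(\chi/q)\,\mathbf 1\{z\in\mathbb B(X_s),\ z\text{ sparse}\}\,dQ(z).$$
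With the remaining probability make no query. If there is a query, count the reserve points in $\mathbb B(Z_s)$, call the count $U_s$, and delete those points.
4. Give the bandit rule the reward
$$R_s=t\int_{\mathbb B(X_s)}\mathbf 1\{z\text{ not sparse}\}\,\psi(tk_{s-1}(z))\,dQ(z)+\mathbf 1\{\text{query}\}\,\frac{tq}\chi\,\hat\psi(U_s).$$

In the direct case no point is sparse, so step 3 and the second reward term are omitted. The phase returns $x'=(1-\gamma)x_S$. Its expected cost is $2n(|x|+\gamma a)/t$.

**Proposition 1 (Progress in one phase).** For every $\alpha\in\Delta_K$,
$$(1+\gamma)\,\mathbb EF(x')\le(1+C\gamma^2)F(x)+\gamma F(a\alpha).$$

*Proof.* Write $\mu_s=n\sum_ix_{s,i}P_i$ and $\lambda_s(z)=\mu_s(\mathbb B(z))$. Let $\mathcal H_s$ record all probes, source indices, query points, and reported counts through round $s$. Then $\mu_s$ is $\mathcal H_{s-1}$-measurable.

Round $s$ places a probe in $\mathbb B(z)$ with conditional probability $(\lambda_s(z)-\lambda_{s-1}(z))/t$. Lemma 3 therefore supplies a variable $W(z)$ for each $z$.

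**Step 1 (reward moments).** Given $\mathcal H_{s-1}$, the reserve just after its addition in round $s$ is Poisson with intensity $\mu'_s/t$, for an $\mathcal H_{s-1}$-measurable measure $\mu'_s\le\mu_s$.

This follows by induction. An independent addition adds its intensity. The query point is conditionally independent of the reserve. Counting and deleting the points in the query ball leaves an independent Poisson sample on its complement.

Consequently
$$\bar R_{s,i}=t\theta\int m_i\bar\psi_s\,dQ,$$
where $\bar\psi_s(z)=\psi(tk_{s-1}(z))$ at nonsparse points. At sparse points, $\bar\psi_s(z)=\mathbb E\hat\psi(U)$ with $U\sim\mathrm{Poisson}(\mu'_s(\mathbb B(z))/t)$.

Let $D_s(z)=(\mu_s-\mu'_s)(\mathbb B(z))$ be the deleted mass. It is predictable and nondecreasing, with $D_0=0$. Since $\psi$ is decreasing and Lipschitz, lemmas 1–3 give $\bar\psi_s\ge0$ and
$$(1-CW)\psi(\lambda_s)\le\bar\psi_s\le(1+CW+CW^2)\psi(\lambda_s)+CD_s\mathbf 1\{\text{sparse}\}.\tag{5}$$

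We next choose the reward bound $H$ so that
$$K\,\mathbb EH\le C\eta^2F(x).\tag{6}$$

In the direct case, take
$$H=t\min\Big\{q\psi(0),\int\psi(tk_0)\,dQ\Big\}.$$
This is known at time zero, and $0\le R_s\le H$. Since $t\le1$, (2) gives
$$\mathbb E\psi(tk_0)\le C\,\mathbb E(1+tk_0)^{-1}\le C\rho(\lambda_0).$$
Hence $\mathbb EH\le Ct\min\{q,F(x)\}\le CtF(x)/N$, which proves (6).

In the extrapolation case, the first reward term lies in $[0,tq\psi(0)]$. By lemma 2, the second is at most $(tq/\chi)e^{Ct/\eta^2}$ in absolute value. Its conditional second moment is at most this quantity times its conditional mean. Thus lemma 4 applies with $H=qe^{C_1t/\eta^2}$, where $C_1$ does not depend on $c_0$.

Choose $c_0\le1/(C_1+1)$. Here $q=v/N$, so $KH\le ve^{-t/\eta^2}\le\eta^2v$. This proves (6) again.

**Step 2 (cost of deletion).** Only the extrapolation case needs this step. Fix $z$, and let $1,\dots,\tau$ be the rounds in which it is sparse. The event $\{s\le\tau\}$ is predictable. At most $L$ probes hit $\mathbb B(z)$ in these rounds, so
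$$\mathbb E\sum_{s\le\tau}(\lambda_s-\lambda_{s-1})D_s=t\,\mathbb E\sum_{s\le\tau}(k_s-k_{s-1})D_s\le tL\,\mathbb ED_\tau.$$

A query in round $r$ increases the deleted mass by at most $\mu_r(\mathbb B(z)\cap\mathbb B(Z_r))$. Averaging over its location gives
$$\mathbb ED_\tau\le\frac\chi q\,\mathbb E\int\sum_{r\le\tau}\mathbf 1\{X_r\in\mathbb B(z'),\ k_{r-1}(z')<L\}\,\mu_r(\mathbb B(z)\cap\mathbb B(z'))\,dQ(z').$$
The indicator is zero in rounds without a probe. For each $z'$, the indicators sum to at most $L$. Also $\mu_r\le\mu_\tau$, and Fubini's theorem gives
$$\int\mu_\tau(\mathbb B(z)\cap\mathbb B(z'))\,dQ(z')\le q\lambda_\tau(z).$$
Since $\mathbb E[\lambda_\tau-\lambda_0\mid\mathcal H_0]=t\,\mathbb E[k_\tau-k_0\mid\mathcal H_0]\le tL$, we obtain
$$\mathbb ED_\tau\le\chi L\,\mathbb E[\lambda_\tau;\,k_0<L]\le\chi L(\lambda_0+tL)\,\mathbb P(k_0<L).$$
Markov's inequality and (2) give $\mathbb P(k_0<L)\le CL^2t^2(1+\lambda_0)^{-2}$. Combining these bounds,
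$$\mathbb E\sum_{s\le\tau}(\lambda_s-\lambda_{s-1})D_s\le\frac{C\chi t^4L^5}{1+\lambda_0}\le C\eta\rho(\lambda_0).\tag{7}$$

**Step 3 (comparison with $\alpha$).** Convexity gives
$$\sum_s(\lambda_s-\lambda_{s-1})\psi(\lambda_s)\le\rho(\lambda_0)-\rho(\lambda_S)\le\rho(\lambda_0).$$
With (5), (7), and $\mathbb E(W+W^2)\le C\eta$, this yields
$$\mathbb E\sum_sR_s=\mathbb E\int\sum_s(\lambda_s-\lambda_{s-1})\bar\psi_s\,dQ\le F(x)-\mathbb EF(x_S)+C\eta F(x).$$

Define the deterministic truncation
$$\lambda^\circ=\min\{\lambda_{a\alpha},\,(1+\lambda_0)/\gamma\}.$$
We have $\bar\psi_s\ge0$, and (5) gives $\bar\psi_s\ge\psi(\lambda_S)-CW\psi(\lambda_0)$. Also $\gamma\lambda^\circ\psi(\lambda_0)\le C\rho(\lambda_0)$. Therefore
$$\mathbb E\sum_{s,i}\alpha_i\bar R_{s,i}=\frac\gamma S\,\mathbb E\sum_s\int\lambda_{a\alpha}\bar\psi_s\,dQ\ge\gamma\,\mathbb E\int\lambda^\circ\psi(\lambda_S)\,dQ-C\eta F(x).$$
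Apply lemma 4 conditionally on $\mathcal H_0$, and use (6) and $\eta=\gamma^2$. The result is
$$\mathbb E\Big[F(x_S)+\gamma\int\lambda^\circ\psi(\lambda_S)\,dQ\Big]\le(1+C\gamma^2)F(x).\tag{8}$$

**Step 4 (shrinking).** Taylor's theorem, convexity, and lemma 1 give
$$\begin{aligned}
\rho((1-\gamma)\lambda_S)&\le\rho(\lambda_S)+\gamma\lambda_S\psi(\lambda_S)+C\gamma^2\rho(\lambda_S),\\
\lambda_S\psi(\lambda_S)&\le\lambda^\circ\psi(\lambda_S)+\rho(\lambda^\circ)-\rho(\lambda_S),\\
\rho(\lambda^\circ)&\le\rho(\lambda_{a\alpha})+C\gamma\rho(\lambda_0).
\end{aligned}$$
Integrating and using (8), we get
$$\mathbb EF(x')+\gamma\,\mathbb EF(x_S)\le(1+C\gamma^2)F(x)+\gamma F(a\alpha).$$
Since $\lambda\psi(\lambda)\le C\rho(\lambda)$, the first of the three inequalities also gives $F(x_S)\ge F(x')-C\gamma F(x)$. Substitution proves the proposition. □

*Proof of theorem 1(a).* Let $\alpha^*$ minimize $F$ on $\Delta_K$, with value $F^*$. Start from $x=0$ and run phases $j=J,J-1,\dots,0$ with $a_j=e^{-\gamma^2j}$.

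By induction, $|x|\le(1-\gamma)a_j$ before and after phase $j$. Output any $\hat\alpha\in\Delta_K$ that dominates the final $x$ coordinatewise. By (4), the total expected cost is at most
$$\frac{2n}t\sum_{j\ge0}a_j\le\frac{C\gamma^{-10}n}{\log(1+N/K)},$$
whatever the value of $J$.

The bound $\lambda\psi\le C\rho$ implies $F(a\alpha^*)\le a^{-C}F^*$ for $a\le1$. Iterating proposition 1 gives
$$\mathbb EF(\hat\alpha)\le(1-\gamma/2)^{J+1}(v+1)+\gamma F^*\sum_{j\ge0}(1-\gamma+C\gamma^2)^j.$$
Choose $J$ so that the first term is at most $\gamma v$. Then $\mathbb EF(\hat\alpha)\le(1+C\gamma)F^*$.

Take $\gamma=c\epsilon$. Since $F(\hat\alpha)-F^*\ge0$, Markov's inequality gives the required accuracy with probability at least $0.9$. Capping the number of requests at ten times the expected-cost bound loses at most another $0.1$. □

### B.3 The Selection Pilot

*Proof of theorem 2(a).* **Step 1 (evaluating one source).** Draw a Poisson sample with intensity $(n/t)P_i$. Let $k(z)$ be its count in $\mathbb B(z)$, and write $\lambda=nm_i$ and $F_i=F(e_i)$.

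If $c_0\eta^2\log N\ge1$, take $t=c_0\eta^2\log N$ and $\hat F_i=v+\int\hat\rho(k)\,dQ$. By lemma 2, its bias is at most $C\eta F_i$.

For a bounded functional $g$ of a Poisson process $\Pi$ with intensity $\nu$, the Poincaré inequality (Last & Penrose, 2017, Chapter 18) states that
$$\operatorname{Var}g(\Pi)\le\int\mathbb E[g(\Pi+\delta_u)-g(\Pi)]^2\,d\nu(u).$$
Adding a point $u$ changes the counts only on $\mathbb B(u)$. Cauchy–Schwarz, Fubini, and lemma 2 therefore give
$$\operatorname{Var}\hat F_i\le q\int\frac\lambda t\,\mathbb E[\hat\rho(k+1)-\hat\rho(k)]^2\,dQ\le qe^{Ct/\eta^2}F_i\le\eta^2F_i^2.$$
The last step uses $q\le F_i/N$ and a sufficiently small $c_0$.

Otherwise take $t=\eta^2$ and $\hat F_i=v+\int\rho(tk)\,dQ$. Lemma 3 with $L=0$ and $s=0$, followed by (3), gives $\mathbb E|\hat F_i-F_i|\le C\eta F_i$.

Now set $\eta=c\epsilon$. In either case, $|\hat F_i-F_i|\le\epsilon F_i/3$ with probability at least $0.9$. The expected cost is at most $C\epsilon^{-4}n/\log(1+N)$.

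**Step 2 (median elimination).** For the analysis, put
$$y=(1+\epsilon/3)\min_iF_i,\qquad u_i=\mathbb P(\hat F_i\le y).$$
A best source has $u_i\ge0.9$. Any source with $u_i>0.1$ satisfies $(1-\epsilon/3)F_i\le y$, and is thus $(1+\epsilon)$-optimal.

Let $l_r=0.4+0.5(0.9)^r$. In round $r=0,1,\dots$, compute $\lceil C(r+1)(0.81)^{-r}\rceil$ independent estimates for each surviving source. Score the source by their empirical quantile at level $(l_r+l_{r+1})/2$. Keep the lower-scoring half, rounded up, until one source remains.

By Hoeffding's inequality, each of the following errors has probability at most $2^{-r}/100$ for a given source:

- it has $u_i\ge l_r$ but scores above $y$;
- it has $u_i<l_{r+1}$ but scores at most $y$.

Suppose some survivor has $u_i\ge l_r$, yet no retained source has $u_i\ge l_{r+1}$. Then that survivor makes the first error, or at least half the survivors make the second. This has probability at most $3\cdot2^{-r}/100$. Hence the final source has $u_i\ge0.4$ with probability at least $0.94$.

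The number of estimates is at most $CK\sum_r(r+1)(1.62)^{-r}=O(K)$. Capping the cost as before completes the proof. □

### B.4 Lower Bounds

We first construct broad and narrow coverage patterns that a small sample cannot distinguish.

**Lemma 5 (Indistinguishable patterns).** For $\delta\in(0,1)$ and an integer $b\ge1$, there are random vectors $Y^0,Y^1\in\mathbb R_+^b$ with the following properties.

(i) $Y^0$ always has at most $\delta b$ nonzero entries.

(ii) $Y^1$ always has at most $\delta b$ entries different from one, and $\sum_jY^1_j\le6000b$.

(iii) If $0\le u\le c\delta/\log(2b)$, the laws of the vectors of conditionally independent Poisson counts with means $uY^0$ and $uY^1$ are within total variation $0.01$.

*Proof.* Put $R=6000/\delta$ and $D=\lceil\log_2(1000b)\rceil$. Take the nodes $1$, $R$, and $4Rj^2$ for $1\le j\le D$. Let
$$w_y=\prod_{y'\ne y}\frac{y'}{y'-y}$$
be their Lagrange weights at zero. Then $g(0)=\sum_yw_yg(y)$ for every polynomial $g$ of degree at most $D+1$.

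Clearly $w_1\ge1$. Wallis's product and direct multiplication give
$$|w_R|\le\frac{\pi/2}{R-1},\qquad|w_{4Rj^2}|=\frac1{(4Rj^2-1)(4j^2-1)}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}.$$
The last fraction is at most two. Hence
$$\sum_{y\ne1}y|w_y|\le\pi+2<6,\qquad\sum_{y\ne1}|w_y|\le6/R.$$

Let $\nu_0$ and $\nu_1$ be the normalizations of $\delta_0+\sum_yw_y^-\delta_y$ and $\sum_yw_y^+\delta_y$. These two measures have the same total mass, which lies in $[1,1+6/R]$. Thus $\nu_0$ and $\nu_1$ share their first $D$ moments, their mean is at most six, and
$$\nu_0(\{0\})\ge1-\delta/1000,\qquad\nu_1(\{1\})\ge1-\delta/1000.$$

The assumption on $u$ ensures that $\bar u:=4RD^2u\le D/(4e)$. Expand each Poisson probability $e^{-uy}(uy)^k/k!$ in powers of $y$. The terms of degree at most $D$ cancel between the two mixtures. Their $\ell_1$ distance is therefore at most
$$\sum_{j>D}(2\bar u)^j/j!\le2^{-D}.$$

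Draw the entries of $Y^i$ independently from $\nu_i$. The count vectors are then within total variation $b2^{-D}\le0.001$. By Markov's inequality, each of the three requirements in (i) and (ii) fails with probability at most $0.001$. On failure, replace $Y^0$ by the zero vector or $Y^1$ by the all-ones vector. This adds at most $0.003$ to the distance. □

*Proof of theorems 1(b) and 2(b).* In this proof, constants may also depend on $\kappa$, except where noted.

**Step 1 (construction).** All sources will be supported on the tiling points $z_j$. Almost every deployment ball contains exactly one such point, so
$$F(\alpha)=v+q\sum_jr_n(P_\alpha\{z_j\}).$$

For a constant $A\ge1$ chosen below, set
$$K_0=\lceil200A\rceil,\qquad\delta=1/(4K_0),\qquad M=\lceil AN\rceil.$$
Condition (1) gives $Av\le Mq\le2Av$ and $M/n\le2Av^2$. Choose $v_0$ so that $Mq\le1/2$ and $6000AM\le n$.

Form $G$ disjoint blocks. Each block has $b=\lfloor M/G\rfloor$ tiling points and $\ell$ sources of its own.

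| Problem | $G$ | $\ell$ |
|---|---|---|
| Allocation, $K\le K_0M$ | $\lfloor K/K_0\rfloor$ | $K_0$ |
| Allocation, $K>K_0M$ | $M$ | $\lfloor K/M\rfloor$ |
| Selection | $1$ | $K$ |
| One-shot allocation | $1$ | $K_0$ |

In every row, $M/2\le Gb\le M$ and $\ell\ge K_0$. In the last row, the block uses the $K_0$ indices that the pilot requests least often.

Let $P_0$ put mass $1/n$ on each block point and spread the rest uniformly over the other tiling points. Each of those receives mass at least $q/2$. Sources outside the blocks equal $P_0$.

In each block, independently choose one source uniformly to be *good*. Give it a copy of $Y^1$, and give the other, *bad*, sources copies of $Y^0$. All copies are independent. A source of block $g$ with vector $Y$ is the normalization of
$$P_0+\frac{AG}n\sum_{j=1}^bY_j\,\delta_{z_{g,j}},\tag{9}$$
where $z_{g,j}$ are the points of that block. All sources have the same support. The normalizer is at least one, and for a good source it is at most two.

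**Step 2 (the good sources must be found).** Put weight $1/G$ on each good source. In the selection row, this allocation is a vertex.

Every point outside the blocks then has expected training count at least $nq/4\ge1/(4v)$. All but a $\delta$-fraction of the block points have expected count at least $A/2$. By lemma 1, this allocation has
$$F\le v+Cv+Mq(\delta+C/A)\le C_0v,\tag{10}$$
where $C$ and $C_0\ge1$ depend only on $\sigma$. Fix $A=257\kappa C_0$.

Call a block *missed* if the output gives its good source weight less than $1/(AG)$. Consider a point of a missed block at which the good vector equals one and every bad vector of positive weight vanishes. By (9), this point has $P_{\hat\alpha}$-mass at most $2/n$.

At least half the points of a missed block are of this kind. The number of exceptions is at most $K_0\delta b$ when $\ell=K_0$, zero when $b=1$, and at most $2\delta b$ when the output is a vertex.

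Since $(1-2/n)^n\ge1/16$, missing at least $G/4$ blocks implies
$$\int(1-m_{\hat\alpha})^n\,dQ\ge\frac G4\cdot\frac b2\cdot\frac q{16}\ge\frac{Av}{256}>\kappa C_0v.\tag{11}$$
By (10), the pilot then fails.

**Step 3 (short samples look alike).** Put
$$\tau=\frac{c_1n}{G\log(2b)},$$
with $c_1$ sufficiently small. We claim that the laws of the first $\lfloor\tau\rfloor$ draws from a random good source and from a random bad source are within total variation $0.02$. This is trivial if $\tau<1$.

Otherwise, realize the draws as the successive arrivals of a Poisson process whose intensity per unit time is (9). Observe the process until time $400\tau$. Its $P_0$ component is common to both hypotheses. By Chebyshev's inequality, that component alone has at least $\tau$ arrivals with probability at least $0.99$.

The other component is generated from Poisson counts with means $uY$, where $u=400\tau AG/n$. Lemma 5 couples it under the two hypotheses with probability at least $0.99$. This proves the claim.

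**Step 4 (adaptive search).** Let $T'$ bound the number of requests to block sources. Thus $T'=K_0T/K$ in the one-shot row and $T'=T$ in the others.

Call a block *heavy* if it receives more than $4T'/G$ requests or more than $4/G$ output weight. At most $G/2$ blocks are heavy. Let $E_g$ be the event that block $g$ is neither heavy nor missed.

Fix $g$, and let $i^*$ be its good index. In a null experiment, replace that source by an independent bad source. The index $i^*$ is then uniform on the block and independent of the entire run.

By Step 3, the two experiments can be coupled so that, except with probability $0.02$, they agree until $i^*$ is requested more than $\tau$ times. On this coupling event, $E_g$ implies one of two events in the null run.

- The index $i^*$ receives more than $\tau$ of the first $\lfloor4T'/G\rfloor$ requests to its block. At most $4T'/(G\tau)$ indices have this property.
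- The block has output weight at most $4/G$, and $i^*$ has weight at least $1/(AG)$. At most $4A$ indices have this property.

Therefore
$$\mathbb P(E_g)\le0.02+\frac{4T'}{G\ell\tau}+\frac{4A}\ell.$$
If $T'\le G\ell\tau/200$, this is at most $0.06$. Markov's inequality then shows that, with probability at least $3/4$, fewer than $G/4$ of the events $E_g$ occur. In that case at least $G/4$ blocks are missed.

Some realization of the sources therefore makes the pilot fail with probability at least $3/4$. Accuracy thus requires
$$T'\ge c\,\ell n/\log(2b).$$

**Step 5 (the four rows).** In the first row, $b\le CN/K$ and $N/K\ge c$. Hence $\log(2b)\le C\log(1+N/K)$.

In the second row, $b=1$ and $K>N$, so $\ell\ge cK/N\ge c'/\log(1+N/K)$. These two rows prove theorem 1(b).

In the last two rows, $\log(2b)=\log(2M)\le C\log(1+N)$. Substituting $\ell$ and $T'$ proves theorem 2(b). □

*Proof of corollary 1.* Balls are singletons, so $Q$ is tiled and NW has no smoothing bias. Hence $v+R^*(\alpha)\le F(\alpha)$.

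Every assignment of signs to the points belongs to the Hölder class. Under independent uniform signs, an unobserved value has posterior variance one. Hence
$$R^*(\alpha)\ge\int(1-m_\alpha)^n\,dQ.$$
Equations (10) and (11) now show that missing $G/4$ blocks also violates the accuracy requirement of the corollary. Steps 3–5 apply unchanged. □
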